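# Limits of Safety Filters for Mechanical Systems in Contact with Passive Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how well a safety filter can limit the speed of a robot that touches a passive linear environment of order at most $N$, initially at rest. We consider filters that pass small commands near rest and whose torque, apart from gravity compensation and a Lipschitz spring, grows at most linearly with the speed. For robots with bounded inertia and a cyclic joint, including all serial revolute arms, every such filter can be driven to speeds of order $\sqrt{N\log N}$. For damped robots with constant inertia and an ellipsoidal operating region, this bound is sharp. In that case the filter of Shaw Cortez, Verginis and Dimarogonas has worst-case speed $\Theta(N)$, reached only after exponentially long operation, and one bit of memory lowers it to the optimal $\Theta(\sqrt{N\log N})$.

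## I. Introduction

A robot that works near people must respect a speed limit, and it must remain well behaved in contact with objects that it has no model of. Barrier functions are the usual tool for the first requirement and passivity for the second. Shaw Cortez, Verginis and Dimarogonas [1] combine the two, starting from the energy-based barrier of [2]. Their control admits an arbitrary nominal law inside a safe set, keeps this set invariant in free motion, and is passive outside it. We ask how much of the speed guarantee can be extended to contact, by their control or by any other.

Earlier work does not settle this. Later energy-limiting filters [3], [4] and semi-passive controllers [5] take contact into account, but they either measure the external torque or treat its size or power as given. In contact with a passive object, that torque is itself a result of what the robot did earlier. Converse passivity theorems [6], [7] show that a non-passive robot can be destabilized by some passive environment. They give no rate for the robot's speed in terms of the complexity of the environment. The closest quantitative result is that the peak gain of a linear system can exceed its RMS gain by a factor proportional to its order, and no more [8], [9]. That result concerns an input which no filter monitors or overrides.

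We obtain three results for passive linear environments of order at most $N$ that start at rest.

1. For robots with bounded inertia and a cyclic joint, every filter that passes small commands near rest and has finite gain (Definition 1) has worst-case speed $\Omega(\sqrt{N\log N})$. Memory, force sensing and exact knowledge of the environment do not help. The environment can be a set of masses on springs with arbitrarily small total mass and stiffness.
2. For constant inertia and an ellipsoidal region, the control of [1] has worst-case speed $\Theta(N)$ over an unlimited horizon.
3. In the same case, keeping the nominal law off after the first exit from the safe set gives $\Theta(\sqrt{N\log N})$. The first bound is therefore sharp, including its logarithm.

The first construction uses two known effects. A bank of undamped oscillators acts for a while as a damper and later returns the absorbed energy [10]. A dispersive medium can compress a long chirp into a short pulse [11]. Here the oscillators are tuned so that a number of octaves proportional to $\log N$ return their energy at the same instant.

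*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, $e_1$ is the first unit vector, and $*$ is convolution on $\mathbb R$. The constants in $\lesssim$, $\gtrsim$, $O$, $\Omega$ and $\Theta$ may depend on the robot, the design parameters and fixed cutoff functions. They never depend on $N$ or on time. Asymptotic statements are for large $N$.

## II. Preliminaries

### A. System Dynamics

As in [1], the robot is

$$\dot q=v,\qquad M(q)\dot v+C(q,v)v+Fv+g(q)=u+\mu, \tag{1}$$

where $q\in\mathbb R^n$, $u$ is the control and $\mu$ is the contact torque. The terms $M,C,g$ are smooth and come from a Lagrangian, and $v^\top Fv\ge f\|v\|^2$ for some $f>0$. We assume two properties.

**Property 1.** $\underline m I\le M(q)\le\overline m I$ for all $q$, with $\underline m>0$.

**Property 2.** The first joint is cyclic, that is, $M$ does not depend on $q_1$.

Both hold for constant $M$. They also hold for every serial revolute arm, with $q_1$ the base joint. By Property 2, the first Lagrange equation is

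$$\tfrac{d}{dt}\big(e_1^\top M(q)v\big)=e_1^\top\big(u-g(q)-Fv\big)+\mu_1. \tag{2}$$

Let $\mathcal E_N$ be the class of environments

$$\dot z=A_ez+B_ev,\qquad \mu=-C_ez-D_ev,\qquad \dim z\le N,$$

that satisfy $\frac{d}{dt}\frac12\|z\|^2\le-v^\top\mu$ for all $z$ and $v$. Every motion starts from $q=v=0$, $z=0$ at a time $t_0$. We place the origin of time wherever it is convenient.

Our examples are *absorber banks*. These consist of masses $k_j/\omega_j^2$, each attached to the first joint by a spring of stiffness $k_j>0$. A bank of $J$ masses belongs to $\mathcal E_{2J}$ and exerts $\mu=\mu_1e_1$, where

$$\mu_1(t)=-\int_{t_0}^t\sum_jk_j\cos\big(\omega_j(t-s)\big)\,v_1(s)\,ds. \tag{3}$$

### B. Problem Formulation

The operating region is $\mathcal Q=\{q:c(q)\ge0\}$. We assume that $\nabla c$ is globally Lipschitz and that $c$ attains a positive maximum at $q=0$. Fix $k_h>0$ and $W>0$. A *command* is a locally Lipschitz nominal law

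$$u_{nom}=g(q)+k_h\nabla c(q)+w_{nom}(q,v,t),\qquad \|w_{nom}\|\le W.$$

A *filter* is any rule that selects $u$ and for which the motion exists for all $t\ge t_0$. It may use memory, measurements of $\mu$, and full knowledge of the command and the environment.

**Definition 1.** A filter is *transparent* if there is $\eta>0$ such that $u=u_{nom}$ for as long as $\|q\|,\|v\|,\|\mu\|,\|w_{nom}\|$ have all stayed below $\eta$ since $t_0$. It has *finite gain* if there are $L\ge0$ and an $L$-Lipschitz map $\psi:\mathbb R^n\to\mathbb R^n$ such that

$$\|u-g(q)-\psi(q)\|\le L(1+\|v\|)$$

along every motion. Here $\eta,L,\psi$ do not depend on the command or the environment.

Transparency is a weak form of the requirement in [1, Problem 1] that the nominal law be applied on a prescribed set. Finite gain allows springs and dampers of any fixed strength. When $g$ is bounded, it also covers every filter with bounded actuators.

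**Problem 1.** For a given filter, let $V_N$ be the supremum of $\|v(t)\|$ over all times, all commands and all environments in $\mathcal E_N$. Find the smallest growth of $V_N$ that a transparent filter with finite gain can achieve.

Some results concern the *linear case*, in which $M$ is constant and $k_hc(q)=k_h-\frac12q^\top Kq$ with $K$ symmetric positive definite. This is the joint-space ellipsoid of [1].

## III. Proposed Solution

### A. Background

The barrier and safe set of [1], [2] are

$$h=k_hc(q)-\tfrac12v^\top M(q)v,\qquad \mathcal C=\{(q,v):h\ge0\}.$$

On $\mathcal C$ we have $\|v\|\le v_{\mathcal C}:=(2k_hc(0)/\underline m)^{1/2}$. In our notation, the control of [1] is

$$u=g(q)+k_h\nabla c(q)+w,\qquad w=\phi_\varepsilon(h)\,w_{nom}. \tag{4}$$

The function $\phi_\varepsilon:\mathbb R\to[0,1]$ is Lipschitz, vanishes for $h\le0$, and equals $1$ for $h\ge\varepsilon$. We take $0<\varepsilon<k_hc(0)$, so that (4) is transparent. It has finite gain with $\psi=k_h\nabla c$.

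Whenever $h\le0$, we have $\dot h=v^\top Fv-v^\top\mu$. This gives passivity outside $\mathcal C$, and invariance of $\mathcal C$ when $\mu=0$.

### B. A Lower Bound for Every Transparent Filter

We first construct the environment. Let $\nu$ be large and set

$$\delta=\nu^{-1/8},\qquad \sigma(\omega)=\operatorname{arsinh}\frac{\omega-2}{\delta},\qquad \theta=2\pi\nu\sigma .$$

Since $\sigma'=((\omega-2)^2+\delta^2)^{-1/2}$, on $[1,3]$ we have

$$4\nu\le\theta'\le2\pi\nu/\delta,\qquad |\theta^{(l+1)}|\lesssim\delta^{-l}\theta'\quad(l=1,2,3). \tag{5}$$

Here and below, implied constants are independent of $\nu$.

Fix a smooth $\rho:\mathbb R\to[0,1]$ that is supported in $(1,3)$ and equals $1$ on $[3/2,5/2]$. Define

$$\omega_j=2+\delta\sinh(j/\nu),\qquad \kappa_j=\frac{\rho(\omega_j)}{\nu\,\sigma'(\omega_j)},\qquad Z(t)=\sum_{j\in\mathbb Z}\kappa_je^{i\omega_jt}.$$

The number of nonzero $\kappa_j$ is at most

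$$1+2\nu\operatorname{arsinh}(1/\delta)=\big(\tfrac14+o(1)\big)\,\nu\log\nu. \tag{6}$$

Write $Z_+=Z\,1_{t\ge0}$. By (3), the bank with stiffnesses $k_j=\alpha\kappa_j$ exerts $\mu_1=-\alpha\operatorname{Re}(Z_+*v_1)$.

For a smooth function $b$ supported in $[1,3]$ and $m\in\mathbb Z$, let

$$I_m[b](t)=\int b(\omega)\,e^{i(\omega t-m\theta(\omega))}\,d\omega .$$

Poisson summation in $j$, followed by the substitution $j=\nu\sigma(\omega)$, gives

$$Z=\sum_{m\in\mathbb Z}I_m[\rho]. \tag{7}$$

The term $m=0$ acts as a damper. The terms $m\ge1$ are echoes, with frequency-dependent delays $m\theta'(\omega)$. The next lemma shows that an echo is negligible before it arrives.

**Lemma 1.** Suppose $|b^{(l)}|\le\beta\delta^{-l}$ for $0\le l\le3$. Then

$$|I_m[b](t)|\lesssim\beta\delta^{-3}(|t|+|m|\nu)^{-3} \tag{8}$$

in each of the following cases:

- (a) $m\ge1$ and $t\le2\nu$;
- (b) $m\le-1$ and $t\ge0$;
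- (c) $m=-1$ and $t\le-4\pi\nu/\delta$.

Moreover,

$$\sum_j\kappa_j\lesssim1,\qquad \int_0^{2\nu}|Z|\,dt\lesssim1,\qquad Z_+=R+\sum_{m\ge1}I_m[\rho]\quad\text{with }\|R\|_{L^1}\lesssim1. \tag{9}$$

*Proof.* Let $\Phi(\omega)=\omega t-m\theta(\omega)$. In each case, (5) gives $|\Phi'|\ge(|t|+|m|\theta')/3$. Hence $|\Phi^{(l+1)}|\lesssim\delta^{-l}|\Phi'|$ for $l\le3$, and three integrations by parts yield (8).

The function $I_0[\rho]$ is a fixed Schwartz function. On $[0,2\nu]$, cases (a) and (b) bound the sum of the other terms of (7) by $O(\delta^{-3}\nu^{-3})$. Since $\sum_j\kappa_j=Z(0)$, the first two claims in (9) follow. For the third, (7) gives

$$R=1_{t\ge0}\sum_{m\le0}I_m[\rho]-1_{t<0}\sum_{m\ge1}I_m[\rho].$$

Integrating (8), we obtain $\|R\|_{L^1}\lesssim1+\delta^{-3}\sum_{m\ge1}(m\nu)^{-2}\lesssim1$. ∎

Next we construct a bounded motion whose first echo is focused at $t=0$. To detect that echo, fix a smooth $\varphi_0\ge0$ supported in $[-1/3,1/3]$ with integral $1$, and put $\varphi=-\varphi_0''$. Then

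$$\int\varphi\,dt=0,\qquad \int\varphi(t)\cos\omega t\,dt=\omega^2\!\int\varphi_0(t)\cos\omega t\,dt\ge\cos1\quad(1\le\omega\le3). \tag{10}$$

**Lemma 2.** Let $t_0=-4\pi\nu/\delta-2$. There are smooth real functions $r$ and $P$, with $r=0$ for $t\le t_0$, such that:

1. $|r|+|\dot r|+|\ddot r|\lesssim1$ on $\mathbb R$;
2. $\operatorname{Re}(Z_+*\dot r)=P+O(1)$ for $t\le1$;
3. $|P|\lesssim1$ for $t\le-\nu$, and $\int\varphi P\,dt\gtrsim\sqrt\nu\log\nu$.

*Proof.* Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Define

$$b=\sqrt\nu\,\rho\,\chi(\sigma)\,\sigma',\qquad r_0=2\operatorname{Re}I_{-1}[b/(i\omega)],\qquad r(t)=\chi(t-t_0)\,r_0(t),$$

$$P(t)=2\pi\int\rho(\omega)b(\omega)\cos\omega t\,d\omega .$$

The product $\chi(\sigma)\sigma'$ equals $\delta^{-1}$ times a fixed function of $(\omega-2)/\delta$ whose derivatives are bounded. Thus Lemma 1 applies to $b$, $\rho b$ and $b/(i\omega)$ with $\beta\lesssim\sqrt\nu/\delta$.

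*Item 1.* Substitute $\omega=\omega(s)=2+\delta\sinh s$. For $l=0,1,2$ this gives

$$r_0^{(l)}(t)=2\sqrt\nu\operatorname{Re}\int_1^\infty(i\omega)^{l-1}\rho(\omega)\chi(s)\,e^{i\Phi(s)}ds,\qquad \Phi(s)=t\omega(s)+2\pi\nu s .$$

The amplitude has compact support and total variation $O(1)$.

We use van der Corput's lemma [12, Ch. VIII, Prop. 2]. The integral of $e^{i\Phi}$ over an interval is $O(\lambda^{-1})$ if $\Phi'$ is monotone with $|\Phi'|\ge\lambda$, and it is $O(\lambda^{-1/2})$ if $|\Phi''|\ge\lambda$.

Split $[1,\infty)$ into two intervals, one possibly empty. Where $|t|\delta\cosh s\le\pi\nu$, the function $\Phi'$ is monotone and at least $\pi\nu$. Elsewhere, $|\Phi''|\ge\pi\nu\tanh1$. So the integral of $e^{i\Phi}$ over every bounded subinterval of $[1,\infty)$ is $O(\nu^{-1/2})$. One integration by parts gives $|r_0^{(l)}|\lesssim1$, and item 1 follows.

*Item 2.* We have $\dot r_0=I_{-1}[b]+\overline{I_{-1}[b]}$. The second term has only negative frequencies, so the convolution theorem gives $I_m[\rho]*\dot r_0=2\pi I_{m-1}[\rho b]$. By (9),

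$$Z_+*\dot r_0=R*\dot r_0+2\pi I_0[\rho b]+2\pi\sum_{m\ge1}I_m[\rho b].$$

Termwise convolution is justified as follows. The function $\dot r_0$ is Schwartz, and for fixed $\nu$, two integrations by parts in the variable $\theta$ bound $|I_m[\rho](t)|$ by a multiple of $(1+t^2)/m^2$.

The first term on the right is $O(1)$, and the second has real part $P$. For $t\le1$, the third is $O(\nu^{-5/2}\delta^{-4})=O(1)$ by Lemma 1(a).

It remains to replace $r_0$ by $r$. By Lemma 1(c),

$$\|\dot r-\dot r_0\|_{L^1}\lesssim\int_{-\infty}^{-4\pi\nu/\delta}(|r_0|+|\dot r_0|)\,dt\lesssim\nu^{-3/2}\delta^{-2}\le1 .$$

Since $|Z|\le\sum_j\kappa_j\lesssim1$, the replacement changes the convolution by $O(1)$.

*Item 3.* One integration by parts gives $|P(t)|\lesssim\sqrt\nu\,\delta^{-2}/|t|=\nu^{3/4}/|t|$, which proves the first claim. For the second, use (10) and $\rho b\ge0$:

$$\int\varphi P\,dt\gtrsim\int\rho b\,d\omega\ge\sqrt\nu\,\big(\sigma(5/2)-2\big)\ge\sqrt\nu\,\big(\tfrac18\log\nu-2\big).\qquad∎$$

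We can now state the main lower bound.

**Theorem 1.** Consider (1) with Properties 1 and 2, and let $0<\eta\le W$. There is $a_\eta>0$ such that the following holds for all large $N$. There are an absorber bank in $\mathcal E_N$ with total mass and total stiffness below $\eta$, a command, and times $t_0<t_1<t_2\le t_0+N^{9/8}$, such that:

1. under $u=u_{nom}$, the quantities $\|q\|,\|v\|,\|\mu\|,\|w_{nom}\|$ stay below $\eta$ on $[t_0,t_1]$;
2. for every continuation of this motion to $[t_1,t_2]$, under any torque $u$, and for every $L$-Lipschitz map $\psi$,

$$(1+L)\sup_{[t_1,t_2]}\|v\|+\sup_{[t_1,t_2]}\|u-g(q)-\psi(q)\|\ \ge\ a_\eta\sqrt{N\log N}. \tag{11}$$

*Proof.* Take $\nu=N/\log N$, $t_1=-\nu$, $t_2=1$, and $t_0$ as in Lemma 2. Then $t_2-t_0\le N^{9/8}$ for large $N$. Use the bank with $k_j=\alpha\kappa_j$, where $\alpha\in(0,1]$ is chosen below. It belongs to $\mathcal E_N$ by (6). Its total stiffness and mass are $O(\alpha)$, by (9) and $\omega_j\ge1$.

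On $[t_0,t_1]$, prescribe the motion $q=\alpha re_1$. By Lemma 2, $q$, $v$ and $\dot v$ are $O(\alpha)$, and $\mu_1=-\alpha^2\operatorname{Re}(Z_+*\dot r)=O(\alpha^2)$. Along this motion define

$$w_{nom}(t)=M(q)\dot v+C(q,v)v+Fv-k_h\nabla c(q)-\mu,$$

and hold it constant after $t_1$. This is a Lipschitz function of time, and it is $O(\alpha)$ because $\nabla c(0)=0$. By uniqueness of solutions, $u=u_{nom}$ produces the prescribed motion. Fix $\alpha$, independently of $N$, so that all these quantities are below $\eta$. This proves item 1.

Now take any continuation, and let $V$ and $U$ be the two suprema in (11). For $t\in[t_1,1]$,

$$\mu_1(t)=-\alpha^2\operatorname{Re}(Z_+*\dot r)(t)-\alpha\operatorname{Re}\int_{t_1}^tZ(t-s)\big(v_1(s)-\alpha\dot r(s)\big)\,ds .$$

Since $t-t_1\le2\nu$, Lemma 2 and (9) give $\mu_1=-\alpha^2P+O(1+V)$ on this interval.

Next, multiply (2) by $\varphi$ and integrate:

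$$\int\varphi\mu_1\,dt=-\int\dot\varphi\,e_1^\top Mv\,dt-\int\varphi\,e_1^\top\big(u-g-\psi(q)-Fv\big)dt-\int\varphi\,e_1^\top\psi(q)\,dt .$$

The first two integrals on the right are $O(V+U)$. Since $\int\varphi\,dt=0$, we may subtract $\psi(q(0))$ in the third, which is therefore $O(LV)$. Combining these estimates with Lemma 2 gives

$$\alpha^2\sqrt\nu\log\nu\lesssim1+(1+L)V+U .$$

Finally, $\sqrt\nu\log\nu=(1+o(1))\sqrt{N\log N}$, which proves (11). ∎

**Corollary 1.** Under Properties 1 and 2, every transparent filter with finite gain has $V_N=\Omega(\sqrt{N\log N})$. Every transparent filter that enforces a fixed speed limit must apply $\|u-g(q)\|=\Omega(\sqrt{N\log N})$ for some command and some environment in $\mathcal E_N$.

*Proof.* Apply Theorem 1 with $\eta$ no larger than the constant in Definition 1. By item 1 and continuity, the filter applies $u_{nom}$ up to $t_1$. With finite gain, (11) gives $(1+2L)V_N+L\ge a_\eta\sqrt{N\log N}$. For the second claim, take $\psi=0$. ∎

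### C. Worst-Case Speed of the Passive Set-Invariance Control

The control (4) resumes the nominal law whenever the state returns to $\mathcal C$. We show that this allows a larger violation than Theorem 1 requires. In the linear case, the closed loop is

$$M\dot v+Fv+Kq=w+\mu. \tag{12}$$

Fix an environment in $\mathcal E_N$ and set

$$E=\tfrac12v^\top Mv+\tfrac12q^\top Kq+\tfrac12\|z\|^2,\qquad y=w-2fv .$$

Then $\dot E\le v^\top w-f\|v\|^2$, which is the same as

$$4f\dot E\le\|w\|^2-\|y\|^2 .$$

The zero-state map $w\mapsto y$ is thus a causal, time-invariant contraction on $L^2$, of McMillan degree at most $d:=N+2n$. It has the form

$$y=w+\Gamma*w,\qquad v=-\tfrac1{2f}\,\Gamma*w, \tag{13}$$

where a minimal realization gives $\Gamma(t)=C_0e^{A_0t}B_0\,1_{t\ge0}$ with $A_0$ Hurwitz. The following estimates are classical [8], [9].

**Lemma 3.** $\int_0^\infty t\,\|\Gamma(t)\|^2dt\le d$ and $\int_0^\infty\|\Gamma(t)\|\,dt\le2d$.

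*Proof.* The Hankel operator with kernel $\Gamma(t+s)$ has rank at most $d$ and norm at most $1$. Its squared Hilbert–Schmidt norm is therefore at most $d$, which gives the first bound. Its singular value expansion is $\Gamma(t+s)=\sum_{i\le d}s_i\,\xi_i(t)\tilde\xi_i(s)^\top$, with $s_i\le1$ and continuous $\xi_i,\tilde\xi_i$ of unit $L^2$ norm. Setting $s=t$ and applying Cauchy–Schwarz gives the second bound. ∎

For the matching example we use widely separated time scales, as in the extremal systems of [8]. The added difficulty is that absorbers which are already charged must cancel one another whenever the command is active.

**Theorem 2.** In the linear case, the control (4) has $V_N=\Theta(N)$. Moreover, for every $T\ge1$,

$$\sup_{[t_0,t_0+T]}\|v\|\le\frac W{\underline m}+\frac W{2f}\sqrt{d\log T}. \tag{14}$$

*Proof.* Since $\|w\|\le W$, Lemma 3 and (13) give $V_N\le dW/f$. After a unit impulse in $w$, the energy $E$ stays at most $1/(2\underline m)$, so $\|\Gamma\|\le2f/\underline m$. Using this on $[0,1]$, and Cauchy–Schwarz with Lemma 3 on $[1,T]$, gives (14). We prove the lower bound in four steps.

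*Step 1: the bank and the input.* Let $J=\lfloor N/2\rfloor$ and let $\lambda$ be a large integer. In this proof, $o(1)$ refers to $\lambda\to\infty$ with $J$ fixed. Implied constants are independent of $J$ once $\lambda$ is large enough. For $1\le j\le J$, set

$$\omega_j=1+j/J,\qquad k_j=\lambda^{-2j},\qquad \tau_j=2\pi J\lambda^{2j+1},\qquad \mathcal I_j=[-\tau_j,-\tau_{j-1}],$$

with $\tau_0=0$, and start at $t_0=-\tau_J$.

Fix a real, smooth, $2\pi$-periodic function $\Pi$ with mean $1$, supported in $[3\pi/4,5\pi/4]$ modulo $2\pi$. Its Fourier coefficients $\Pi_m$ are absolutely summable. Define

$$a(t)=\Pi(t/J)\cos\omega_lt\quad\text{for }t\in\mathcal I_l,$$

and $a=0$ outside $[t_0,0]$. This function is smooth. We first study (12) with $w=ae_1$.

*Step 2: the poles.* The system (12), with $w+\mu$ as its input, is exponentially stable. Its admittance at the first joint is $Y(s)=e_1^\top(Ms+F+K/s)^{-1}e_1$. For $x=(i\omega M+F+K/(i\omega))^{-1}e_1$, we have $\operatorname{Re}Y(i\omega)=\operatorname{Re}x^*Fx>0$. Hence $\operatorname{Re}Y(i\omega)\gtrsim1$ on $[1,2]$.

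By (3), the transfer function from $a$ to $-\mu_1$ is

$$H=1-\frac1{1+\zeta Y},\qquad \zeta(s)=\sum_j\frac{k_js}{s^2+\omega_j^2}.$$

As $\lambda\to\infty$, its denominator keeps its degree and tends to $\det(Ms^2+Fs+K)\prod_j(s^2+\omega_j^2)$. Enclose the roots of the determinant by a fixed contour in the open left half-plane. On this contour $H\to0$ uniformly. The poles inside it therefore contribute $o(1)$, in $L^1$, to the impulse response.

The remaining poles are simple, with one near each of $\pm i\omega_j$. Uniformly on a small disc about $i\omega_j$,

$$(s-i\omega_j)(1+\zeta Y)=(s-i\omega_j)(1+o(1))+\tfrac12k_jY(s).$$

So the pole in that disc is $i\omega_j-\gamma_j$, where $\gamma_j=\frac12k_j(Y(i\omega_j)+o(1))$. By Cauchy's estimate, the derivative of the left side at the pole tends to $1$. The residue of $H$ is thus $\gamma_j(1+o(1))$.

In particular, $k_j\lesssim\operatorname{Re}\gamma_j\le|\gamma_j|\lesssim k_j$. It follows that, uniformly in $t$,

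$$\mu_1(t)=-2\operatorname{Re}\sum_je^{i\omega_jt}x_j(t)+o(1),\qquad x_j(t)=\int_{t_0}^t\gamma_je^{-\gamma_j(t-s)}e^{-i\omega_js}a(s)\,ds .$$

*Step 3: averaging.* On $\mathcal I_l$, the function $e^{-i\omega_js}a(s)$ has period $2\pi J$ and mean

$$a_{jl}=\tfrac12\big(\Pi_{j-l}+\Pi_{2J+j+l}\big).$$

Each $\mathcal I_l$ consists of whole periods, so the deviation from these means has a primitive of size $O(J)$. By integration by parts, replacing the function by its means changes $x_j$ by $O(Jk_j)=o(1)$.

Let $t\in\mathcal I_l$. There are two cases.

- If $j>l$, then $k_j\tau_{j-1}\to0$ and $k_j|\mathcal I_j|\to\infty$. Only $\mathcal I_j$ contributes in the limit, and $x_j(t)=a_{jj}+o(1)$.
- If $j\le l$, only $\mathcal I_l$ and $\mathcal I_{l+1}$ contribute in the limit, since $k_j|\mathcal I_{l+1}|\to\infty$ when $l<J$. Hence $|x_j(t)|\lesssim|a_{jl}|+|a_{j,l+1}|+o(1)$, where $a_{j,J+1}:=0$.

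Both $\sum_j|a_{jl}|$ and $\sum_j|a_{jj}-\frac12|$ are at most $\sum_m|\Pi_m|$. After fixing a sufficiently large $\lambda$, we obtain

$$\mu_1(t)=-\sum_{j=l+1}^J\cos\omega_jt+O(1)\qquad(t\in\mathcal I_l). \tag{15}$$

*Step 4: the filter does not intervene.* The sum in (15) is the real part of a geometric sum, so its absolute value is at most $\min\{J,\,1/|\sin(t/2J)|\}$. Therefore $|\mu_1|\lesssim J$ on $[t_0,0]$, and $|\mu_1|\lesssim1$ when $t/J\in[\pi/4,7\pi/4]$ modulo $2\pi$. By exponential stability of (12), for $t\le0$,

$$\|q\|+\|v\|+\|\mu\|\lesssim1+Je^{-\Omega(J)}\lesssim1\quad\text{when }t/J\in[\pi/2,3\pi/2]\bmod2\pi. \tag{16}$$

These times contain the support of $a$. On the other hand, (15) with $l=1$ and exponential stability give

$$v_1(0)=-\sum_{j=2}^J\operatorname{Re}Y(i\omega_j)+O(1),\qquad\text{so}\qquad|v_1(0)|\gtrsim J .$$

Now take $w_{nom}=\alpha ae_1$. By (16), a small $\alpha>0$, independent of $N$, makes $\|w_{nom}\|\le W$ and gives $h\ge\varepsilon$ on the support of $a$ along the scaled motion. Then $\phi_\varepsilon(h)w_{nom}=w_{nom}$ at all times. The scaled motion is therefore the unique closed-loop solution under (4), and $V_N\gtrsim N$. ∎

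By (14), a speed of order $N$ takes a time exponential in $N$ to reach. On horizons $T=N^p$ with fixed $p\ge9/8$, Theorem 1 and (14) show that the control of [1] already has the optimal order in the linear case.

### D. Control Design

To reach the optimal order on an unlimited horizon, we add a latch. Let $t^*=\inf\{t\ge t_0:h<0\}$ and define

$$u=g(q)+k_h\nabla c(q)+w,\qquad w=\begin{cases}\phi_\varepsilon(h)\,w_{nom},&t\le t^*,\\0,&t>t^*.\end{cases} \tag{17}$$

This control uses one bit of memory. It needs no force measurement and no knowledge of $N$. The torque is continuous at $t^*$ because $\phi_\varepsilon(0)=0$.

Before $t^*$, both the input and the output of (13) are bounded, and after $t^*$ the input vanishes. To use this, we need to bound a free response mainly by its past values. The next lemma is a weighted variant of an inequality of Borwein and Erdélyi [13]. Its proof uses the log-determinant argument known from least squares theory [14].

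**Lemma 4.** Let $\mathcal X$ be a translation-invariant linear space of analytic functions $\mathbb R\to\mathbb R^n$, of dimension at most $d$. For $r\in\mathcal X$ and $\tau,\Lambda>0$,

$$\|r(0)\|^2\le\frac{d\log(1+\Lambda)}\tau\left(\int_{-\tau}^0\|r\|^2dt+\frac1\Lambda\int_{-\tau}^\tau\|r\|^2dt\right).$$

*Proof.* Let the columns of $X(t)$ form a basis of $\mathcal X$ that is orthonormal in $L^2[0,\tau]$, and put

$$G(s)=\Lambda^{-1}I+\int_0^sX^\top X\,dt .$$

The function $\log\det G$ has derivative $\operatorname{tr}(XG^{-1}X^\top)$, and it increases by at most $d\log(1+\Lambda)$ over $[0,\tau]$. Hence this trace is at most $d\log(1+\Lambda)/\tau$ at some $s\in[0,\tau]$.

By translation invariance, $r(\cdot-s)=X(\cdot)x$ for some vector $x$. Cauchy–Schwarz gives

$$\|r(0)\|^2=\|X(s)x\|^2\le\operatorname{tr}\big(X(s)G(s)^{-1}X(s)^\top\big)\;x^\top G(s)x .$$

The claim follows from $x^\top G(s)x=\int_{-s}^0\|r\|^2dt+\Lambda^{-1}\int_{-s}^{\tau-s}\|r\|^2dt$. ∎

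**Lemma 5.** In (13), extend all signals by zero before $t_0$. Suppose that $\|w\|\le1$ and $\|y\|\le1$ for $t\le0$, and that $w=0$ for $t>0$. Then, for every $t>0$,

$$\|y(t)\|\le5\sqrt{d\log(1+d^2)} .$$

*Proof.* Fix $t>0$ and let $\tau=d^2t$. Split $w$ into its restrictions to $[-\tau,0]$ and to $(-\infty,-\tau)$. Let $y_1$ and $r$ be the corresponding outputs. By Cauchy–Schwarz and Lemma 3,

$$\|y_1(t)\|\le\int_t^{t+\tau}\|\Gamma\|\,ds\le\sqrt{d\log(1+d^2)} .$$

On $(-\tau,\infty)$, the function $r$ agrees with an element of $\mathcal X=\{s\mapsto C_0e^{A_0s}x\}$, and $\|r\|\le2d$ by Lemma 3. Since (13) is a contraction, $\|y_1\|_{L^2}\le\sqrt\tau$. Thus $r=y-y_1$ has norm at most $2\sqrt\tau$ in $L^2[-\tau,0]$. It follows that

$$\int_{t-\tau}^t\|r\|^2ds\le4\tau+4d^2t=8\tau,\qquad \frac1{d^2}\int_{t-\tau}^{t+\tau}\|r\|^2ds\le8\tau .$$

Lemma 4, applied to $r(\cdot+t)$ with $\Lambda=d^2$, gives $\|r(t)\|\le4\sqrt{d\log(1+d^2)}$. Adding the two bounds completes the proof. ∎

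The following theorem collects the guarantees of the latched control and solves Problem 1 in the linear case.

**Theorem 3.** The control (17) is transparent and has finite gain. Furthermore:

1. without contact, it coincides with (4) and keeps the state in $\mathcal C$;
2. the closed loop is passive outside $\mathcal C$;
3. in the linear case, with $d=N+2n$,
$$V_N\le5\Big(v_{\mathcal C}+\frac W{2f}\Big)\sqrt{d\log(1+d^2)}\,;$$
4. in the linear case, $V_N=\Theta(\sqrt{N\log N})$, and no transparent filter with finite gain achieves a smaller order.

*Proof.* Transparency and finite gain hold as for (4). Whenever $h\le0$, we have $w=0$ and so $\dot h\ge-v^\top\mu$. This gives item 2, with storage function $-h$. It also shows that $t^*=\infty$ when $\mu=0$, which is item 1.

For $t\le t^*$, we have $\|v\|\le v_{\mathcal C}$, so both $\|w\|$ and $\|y\|$ are at most $W+2fv_{\mathcal C}$. For $t>t^*$, we have $w=0$ and $v=-y/(2f)$. Item 3 follows from Lemma 5 after scaling and shifting time. Item 4 follows from item 3 and Corollary 1. ∎

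The cost of (17) is that the nominal law is not resumed after an exit from $\mathcal C$.

## IV. Consequences for Physical Human-Robot Interaction

### A. Existing Filters on Serial Arms

The experiment in [1] uses a serial revolute arm and an ellipsoid in task space. In that model $c$ is smooth and periodic, so it attains its maximum and has a globally Lipschitz gradient. Corollary 1 thus applies to the full nonlinear model. No choice of $k_h$, $\varepsilon$ and $\phi_\varepsilon$ with $\varepsilon<k_h\max c$ gives a speed bound that is valid for all passive linear environments. Adding a fixed linear damper outside $\mathcal C$ does not change this.

The same conclusion holds on such an arm for the kinetic-energy filter of [3] with a linear barrier gain $\gamma$ and no force measurement. That filter is

$$u=u_{nom}+\min\{\Psi,0\}\frac v{\|v\|^2},\qquad \Psi=v^\top(g-u_{nom})+\gamma\big(K_{\max}-\tfrac12v^\top Mv\big).$$

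It is transparent because $\Psi>0$ near rest. It has finite gain because $u_{nom}-g$ is bounded and $\|u-u_{nom}\|\le\|u_{nom}-g\|+\gamma\overline m\|v\|/2$.

### B. Automatic Restart After a Stop

One might release the latch once the state and the contact torque have stayed below a fixed threshold for a fixed waiting time. In the linear case this brings back $V_N=\Theta(N)$.

The upper bound is that of Theorem 2, whose proof uses only $\|w\|\le W$. For the lower bound, use the example of Theorem 2 with $\alpha$ small. By (16), whenever the command $w_{nom}$ is nonzero, the state and the contact torque have been below the threshold for at least $\pi J/4$ time units. For large $N$ the latch has been released by then, so the motion is unchanged.

## V. Conclusion

In this paper, we bounded how far the speed guarantee of [1] can be extended to contact with passive linear environments of order $N$. For robots with bounded inertia and a cyclic joint, no transparent filter with finite gain can improve on the order $\sqrt{N\log N}$. For constant inertia and an ellipsoidal region, the control of [1] attains this order on polynomial horizons and has order $N$ on unlimited ones. A latch attains the optimal order for all time.

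The examples are worst cases. They use undamped absorbers with unlimited stroke and commands tuned to them, and the constants are not optimized. Matching upper bounds for configuration-dependent inertia remain open.
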